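\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}

\DeclareMathOperator{\spec}{Spec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{The slowest rate of spectral pollution for multiplication operators in the Fourier basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the operator of multiplication by an arbitrary bounded real function on the circle, truncated to $N$ consecutive Fourier modes. Given an interval in a bounded gap of the spectrum, we prove that any $X$ values of $N$ include one with at least $(\kappa-o(1))\log X$ spurious eigenvalues in that interval. The constant $\kappa$ is explicit. It is attained by step functions with two jumps, and it is infinite if the function crosses the gap infinitely often. If there are finitely many crossings, any $X$ values of $N$ also include one for which the spurious eigenvalues are $O(1/\log X)$-dense in a given compact part of the gap. Neither estimate extends to every individual $N$: we construct functions for which the total number of spurious eigenvalues grows arbitrarily slowly along a subsequence.
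\end{abstract}

{\small \textbf{Keywords:} spectral pollution, spurious eigenvalues, Toeplitz matrices, orthogonal polynomials on the unit circle}

{\small \textbf{2020 Mathematics Subject Classification:} 47B35, 47A75, 15B05, 42C05}

\section{Introduction}

Let $a$ be a bounded measurable real function on the circle $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$, and let $A=aI$ act in $L_2(\mathbb{T},dx/2\pi)$. The spectrum of $A$ is the essential range of $a$. Write $\zeta=e^{ix}$, and let $P_N$ be the orthogonal projection onto
$$
\cL_N:=\operatorname{span}\{1,\zeta,\dots,\zeta^{N-1}\}.
$$
The projection method replaces $A$ by the Toeplitz matrix $T_N=T_N(a):=P_NA|_{\cL_N}$, whose spectrum we denote by $\spec(A,\cL_N)$. Any other $N$ consecutive exponentials give the same matrix. Eigenvalues of $T_N$ lying in a gap of $\spec(A)$ are spurious. We write $\nu_N(\Delta)=\nu_N(\Delta;a)$ for the number of eigenvalues of $T_N(a)$ in a set $\Delta$, counted with multiplicity.

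For a particular function with two jumps, this is the first model example of Levitin and Shargorodsky \cite{LS}. They deduce from the Hartman--Wintner theorem \cite{HW} that spurious eigenvalues become dense in the gap. They also draw attention to how slowly this happens \cite[Remark 3.1]{LS}: there are three such eigenvalues for $N=101$, and only five for $N=1001$. Slow pollution is dangerous, because a few almost stationary eigenvalues are easily taken for genuine ones. The density argument applies to every symbol $a$, but gives no rate. Our question is \emph{how slow the pollution can be}.

For regular symbols the rate is known. If $a$ equals $m$ on an arc and $M$ on the complementary arc, and $m<\alpha<\beta<M$, then
\begin{equation}\label{LW}
\nu_N\big((\alpha,\beta)\big)\sim\frac{\log N}{\pi^2}\,
\log\frac{(\beta-m)(M-\alpha)}{(\alpha-m)(M-\beta)} .
\end{equation}
This is the Toeplitz form of the Landau--Widom law \cite{LW}; see Basor \cite{Ba}, who treats piecewise smooth symbols, and \cite[Section 5]{DIK}. For the same two-valued symbol, with arc length a rational multiple of $\pi$, Deift, Its and Krasovsky \cite[Theorem 1.3]{DIK} showed that consecutive spurious eigenvalues are at a distance of exact order $1/\log N$ in compact parts of the gap. They also proved, for this symbol, the near-periodicity in $N$ observed in \cite{LS}; see also \cite{LSS}. The determinant asymptotics used in \cite{Ba,DIK} require smoothness between the jumps. Rougher symbols have been studied mainly in the two-valued case, through the growth of $\tr(T_N-T_N^2)$ \cite{FHM}, or through upper bounds for the related concentration operators (see \cite{KL} and references therein). Those estimates do not place any eigenvalues in a prescribed part of the gap.

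We assume no regularity of $a$, and the answer has two parts. If one asks for a bound valid for every $N$, then \emph{there is no rate at all}. The total number of spurious eigenvalues may grow arbitrarily slowly along a subsequence, even if $a$ crosses the gap only twice (Theorem \ref{slow}). However, \emph{once the numbers $\nu_N$ are arranged in increasing order, \eqref{LW} becomes a lower bound for every symbol} with values in $[m,M]$ which crosses the gap (Theorem \ref{count}). In particular, this bound holds outside a set of $N$ of density zero. Each crossing contributes an explicit amount to the constant. For finitely many crossings we also show, in the same sense, that the gap is filled on the scale $1/\log N$ (Theorem \ref{fill}).

The main idea comes from Rosenblum's spectral theory of self-adjoint Toeplitz operators \cite{Ro}. There, the logarithm of the quadratic form of the resolvent, evaluated at the normalised Cauchy kernel with parameter $u$, is harmonic in $u$. For finite matrices this fails, but the defect is governed by one orthogonal polynomial and is summable in $N$. So it is small for some $N$ in any large set. Our examples are built by making the symbol oscillate with frequency exactly $N$.

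The results are stated in Section 2. Sections 3 and 4 contain the two examples. The lower bounds are proved in Section 5, and Section 6 returns to the second example. Section 7 lists what remains open.

\section{Main results}

Put $m:=\operatorname{ess\,inf}a$ and $M:=\operatorname{ess\,sup}a$. Throughout, $\Delta=(\alpha,\beta)$ is an interval such that
$$
m\le\alpha<\beta\le M,\qquad \Delta\cap\spec(A)=\varnothing ,
$$
and $E:=\{x:a(x)\le\alpha\}$. Since $\Delta$ lies in a gap, both $E$ and its complement have positive measure.

\begin{definition}
A point $\theta\in\mathbb{T}$ is a \emph{crossing point} if each of its neighbourhoods meets both $E$ and $\mathbb{T}\setminus E$ in sets of positive measure. Let $\Gamma$ be the set of crossing points, and let $m_\theta$ and $M_\theta$ be the essential lower and upper limits of $a$ at $\theta$. We set
\begin{equation}\label{kappa}
\kappa:=\frac1{2\pi^2}\sum_{\theta\in\Gamma}\int_\alpha^\beta
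\Big(\frac1{\lambda-m_\theta}+\frac1{M_\theta-\lambda}\Big)d\lambda\ \in(0,+\infty].
\end{equation}
\end{definition}

The set $\Gamma$ is closed. By connectedness, each component of $\mathbb{T}\setminus\Gamma$ lies, up to a null set, either in $E$ or in its complement. Hence $\Gamma$ has at least two points, and it is finite exactly when $E$ is a finite union of arcs up to a null set. Since $m\le m_\theta\le\alpha$ and $\beta\le M_\theta\le M$, we have
$$
\kappa\ge\frac{\#\Gamma}{2\pi^2}\log\frac{(\beta-m)(M-\alpha)}{(\alpha-m)(M-\beta)} .
$$
Thus $\kappa$ is never less than the coefficient in \eqref{LW}, and $\kappa=+\infty$ if $\Gamma$ is infinite.

\begin{theorem}\label{count}
For every real $a\in L_\infty(\mathbb{T})$ and every $\Delta$ as above,
$$
\liminf_{X\to\infty}\ \frac1{\log X}\ \min_{\substack{S\subset\mathbb{N}\\ \#S=X}}\ \max_{N\in S}\ \nu_N(\Delta)\ \ge\ \kappa .
$$
\end{theorem}

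The min-max is the $X$-th smallest term of the sequence $(\nu_N(\Delta))_{N\in\mathbb{N}}$. By \eqref{LW}, equality holds for step functions with two jumps.

\begin{corollary}\label{cor}
\textup{(a)} If $0<\gamma<\kappa$, then
$$
\#\{N\le Y:\nu_N(\Delta)\le\gamma\log N\}\le Y^{\gamma/\kappa+o(1)},\qquad Y\to\infty .
$$
\textup{(b)} Suppose $[\alpha,\beta]\cap\spec(A)=\varnothing$. Then $\nu_N(\Delta)=O(\log N)$ if and only if $\Gamma$ is finite.
\end{corollary}

The next result concerns individual eigenvalues. Its order is optimal by \eqref{LW}.

\begin{theorem}\label{fill}
Suppose that $\Gamma$ is finite and $[\alpha,\beta]\cap\spec(A)=\varnothing$. There is a constant $C=C(a,\Delta)$ such that every set of $X\ge2$ positive integers contains an $N$ for which
$$
\dist\big(\lambda,\spec(A,\cL_N)\big)\le\frac{C}{\log X},\qquad\forall\lambda\in[\alpha,\beta].
$$
\end{theorem}

In neither theorem can one avoid exceptional values of $N$.

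\begin{theorem}\label{slow}
Let $\Omega(N)\to+\infty$ arbitrarily slowly, and let $\mathcal{N}\subset\mathbb{N}$ be infinite.

\textup{(a)} There is a function $a$, negative on $(-\pi,0)$ and positive on $(0,\pi)$, such that $\spec(A)=[-11,-1]\cup[1,11]$ and
$$
\nu_N\big(\mathbb{R}\setminus\spec(A)\big)<\Omega(N)\quad\text{for infinitely many }N\in\mathcal{N}.
$$

\textup{(b)} In the space of functions with values $\pm1$, equipped with the $L_1$ metric, there is a dense $G_\delta$ set of functions for which
$$
\nu_N\big([-0.47,\,0.47]\big)<\Omega(N)\quad\text{for infinitely many }N\in\mathcal{N}.
$$
\end{theorem}

\begin{rem}
For Example I of \cite{LS} and $\Delta=(-0.9,0.9)$, formula \eqref{kappa} gives $\kappa\approx0.35$, so that $\kappa\log1001\approx2.4$. Three eigenvalues in this interval are listed in \cite{LS} for $N=1001$.
\end{rem}

\section{Example I: a symbol with two crossing points}

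A suitable oscillation of frequency $N$ near the jumps of the symbol makes $T_N$ behave like a circulant matrix, and circulants do not pollute. The following lemma makes this precise.

\begin{lemma}\label{res}
Let $s:\mathbb{T}\to\{-1,1\}$ be a step function with finitely many jumps. Let $f>0$ and $0\le\chi\le1$ be smooth functions on $\mathbb{T}$, with $\chi=1$ near the jumps of $s$. Let $F\in L_\infty(\mathbb{T})$ be real and even, with Fourier coefficients $F_q$. Put
$$
b_N(x):=s(x)\Big(f(x)\big(1-\chi(x)^2\big)+\chi(x)^2F(Nx)\Big).
$$
If $0<g<g_0:=\min\{\min f,\ F_1-|F_0-F_1|\}$, then $\sup_N\nu_N([-g,g];b_N)<\infty$.
\end{lemma}

\begin{proof}
For sequences of $N\times N$ matrices, the sign $\approx$ will mean that the difference is bounded in the Hilbert--Schmidt norm. Let $C_N(\psi)$ be the circulant with entries $c_{j-k}$, where
$$
c_d=\frac1N\sum_{l=0}^{N-1}\psi(2\pi l/N)e^{-2\pi idl/N}.
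$$
These matrices have a common orthonormal eigenbasis, and the eigenvalues of $C_N(\psi)$ are $\psi(2\pi l/N)$. If $\psi$ is piecewise smooth, then
\begin{equation}\label{alias}
c_d=\widehat\psi(d)+\widehat\psi(d-N)+\widehat\psi(d+N)+O(1/N)
\end{equation}
uniformly in $|d|<N$. Indeed, giving $\psi$ its midpoint values at the jumps changes $c_d$ by $O(1/N)$, and then $c_d$ is the symmetric sum of $\widehat\psi(d+qN)$ over $q\in\mathbb{Z}$. Up to $O(k^{-2})$, $\widehat\psi(k)$ is a fixed finite combination of terms $e^{-ik\theta}/k$. For $|q|\ge2$ we have $(d+qN)^{-1}=(qN)^{-1}+O(q^{-2}N^{-1})$. The partial sums of $\sum q^{-1}\sin(qN\theta)$ are uniformly bounded, and \eqref{alias} follows.

The $d$-th diagonal has $N-|d|\le|d\pm N|$ entries. So \eqref{alias} gives $T_N(\psi)\approx C_N(\psi)$ for smooth $\psi$, because $\sum|k||\widehat\psi(k)|^2<\infty$.

Since $\widehat s(k)=O(1/|k|)$ and $(F_q)\in\ell^2$, the $d$-th Fourier coefficient of $s(x)F(Nx)$ is, for $|d|<N$,
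$$
\sum_qF_q\widehat s(d-qN)=F_0\widehat s(d)+F_1\big(\widehat s(d-N)+\widehat s(d+N)\big)+O(1/N).
$$
Together with \eqref{alias}, this gives
$$
T_N\big(sF(N\cdot)\big)\approx F_1U+(F_0-F_1)T_N(s),\qquad U:=C_N(s).
$$
The function $sf(1-\chi^2)$ is smooth, and $\|(I-P_N)\chi P_N\|_{\HS}^2\le\sum|k||\widehat\chi(k)|^2$. Consequently
$$
T_N(b_N)\approx T':=C_N\big(sf(1-\chi^2)\big)+C_N(\chi)\big(F_1U+(F_0-F_1)T_N(s)\big)C_N(\chi).
$$
The matrix $U$ is self-adjoint and unitary, it commutes with all circulants, and $\|T_N(s)\|\le1$. Therefore
$$
\re(UT'v,v)\ge\big(C_N(f(1-\chi^2))v,v\big)+\big(F_1-|F_0-F_1|\big)\|C_N(\chi)v\|^2\ge g_0\|v\|^2 ,
$$
and so $\|T'v\|\ge g_0\|v\|$. If $v$ is a unit eigenvector of $T_N(b_N)$ with eigenvalue in $[-g,g]$, then $\|(T_N(b_N)-T')v\|\ge g_0-g$. The number of such eigenvalues is thus at most $\|T_N(b_N)-T'\|_{\HS}^2/(g_0-g)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{slow}(a)]
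Let $s$ equal $-1$ on $[-\pi,0)$ and $1$ on $[0,\pi)$. The set $\mathcal{X}:=\{a:1\le sa\le11\text{ a.e.}\}$ is complete in the $L_1$ metric. The number of eigenvalues of a Hermitian matrix in a closed interval is upper semicontinuous, so the sets
$$
\mathcal{U}_k:=\{a\in\mathcal{X}:\ \nu_N([-1,1];a)<\Omega(N)\text{ for some }N\in\mathcal{N},\ N\ge k\}
$$
are open.

They are also dense. The functions $sf$ with $f$ smooth and $1<f\le11$ are dense in $\mathcal{X}$. Take $F=11$ for $|x|<\pi/3$ and $F=1$ elsewhere on $\mathbb{T}$. Then
$$
F_0=\frac{13}3,\qquad F_1=\frac{5\sqrt3}{\pi},\qquad F_1-|F_0-F_1|>1.1 .
$$
The functions $b_N$ belong to $\mathcal{X}$. They are close to $sf$ in $L_1$, uniformly in $N$, if $\supp\chi$ has small measure. By Lemma \ref{res} with $g=1$, we have $b_N\in\mathcal{U}_k$ for all large $N\in\mathcal{N}$.

For each open interval in $[-11,-1]\cup[1,11]$ with rational endpoints, the functions which take values in it on a set of positive measure also form an open dense subset of $\mathcal{X}$. By Baire's theorem some $a$ lies in all these sets and in all $\mathcal{U}_k$. Since $\spec(A,\cL_N)\subset[-11,11]$, it has the required properties.
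\end{proof}

\section{Example II: symbols with two values}

If $|a|=1$, the oscillation has to cross the gap itself. This still allows one to clear the middle of the gap.

\begin{proof}[Proof of Theorem \ref{slow}(b)]
The space in question is complete, and step functions are dense in it. Define open sets $\mathcal{U}_k$ as above, with $[-0.47,0.47]$ in place of $[-1,1]$. It suffices to approximate a step function $s$ by elements of $\mathcal{U}_k$.

Let $x_0=0.7390\ldots$ be the root of $x=\cos x$. Take $F=1$ for $|x|<\pi/2+x_0$ and $F=-1$ elsewhere. Then
$$
F_0=\frac{2x_0}\pi=\frac{2\cos x_0}{\pi}=F_1=0.4705\ldots
$$
Apply Lemma \ref{res} with $f=1$ and with $\chi$ supported in finitely many arcs of small total length. Fix $N\in\mathcal{N}$, $N\ge k$, so large that $\nu_N([-0.47,0.47];b_N)<\Omega(N)$. We have $|b_N|\le1$, and $b_N=s$ outside those arcs. Divide the arcs into short pieces, and on each piece replace $b_N$ by a function with values $\pm1$ and the same mean. As the pieces shrink, the corresponding $N\times N$ matrices tend to $T_N(b_N)$. So the modified function eventually belongs to $\mathcal{U}_k$, and it is close to $s$.
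\end{proof}

\section{Proofs of the main results}

Throughout this section $S$ is a set of $X$ positive integers, chosen arbitrarily for each large $X$. At least $X/2$ of its elements are not less than $X/2$. Hence, for non-negative numbers $\Phi_N$,
\begin{equation}\label{pigeon}
\text{there is }N\in S\text{ with }N\ge X/2\text{ and }\Phi_N\le\frac2X\sum_{n}\Phi_n .
\end{equation}
We denote by $P_+$ the orthogonal projection onto the Hardy space. We denote by $\Pi$ the spectral projection of $T_N$ for $\Delta$, extended by zero to $\cL_N^\perp$, so that $\|\Pi\|_{\HS}^2=\nu_N(\Delta)$.

We first collect some classical facts. For a finite measure $\mu$ on $[m,M]$ put $G_\mu(z):=\int(\lambda-z)^{-1}d\mu(\lambda)$. If $\mu$ is a probability measure, the exponential representation of Herglotz functions \cite{AD} reads
\begin{equation}\label{exp}
G_\mu(z)=\frac1{M-z}\exp\int_m^M\frac{\xi_\mu(\lambda)}{\lambda-z}\,d\lambda,\qquad
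\xi_\mu(\lambda):=\frac1\pi\arg G_\mu(\lambda+i0)\in[0,1].
\end{equation}
If $\supp\mu\subset[c,c']$, then $\xi_\mu=0$ to the left of $c$ and $\xi_\mu=1$ to the right of $c'$. Fix the points $t_p:=m-1-1/p$, $p\in\mathbb{N}$. The functions $(\lambda-t_p)^{-1}$ span a dense subspace of $C[m,M]$, and hence of $L_1[m,M]$. So the values $G_\mu(t_p)$ determine $\mu$. Also, by \eqref{exp}, the map $\mu\mapsto\int g\xi_\mu\,d\lambda$ is weakly continuous for every $g\in L_1[m,M]$.

For $|u|<1$ let
$$
k_u(\zeta):=\frac{\sqrt{1-|u|^2}}{1-\overline u\zeta},\qquad\|k_u\|=1,\qquad\|P_Nk_u\|^2=1-|u|^{2N},
$$
and let $d\omega_u=|k_u|^2dx/2\pi$ be the harmonic measure at $u$. Let $\mu_{N,u}$ be the spectral measure of $T_N$ for the unit vector $P_Nk_u/\|P_Nk_u\|$. We write $G_{N,u}$ and $\xi_{N,u}$ for the corresponding functions in \eqref{exp}.

Let $t=t_p$, and let $\varphi_j=\varphi_j(\cdot\,;t)$, $j\ge0$, be the orthonormal polynomials for the weight $a-t\ge1$. Put $K_N(u):=\sum_{j<N}|\varphi_j(u)|^2$. Then
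\begin{equation}\label{chr}
K_N(u)=\max_{0\ne q\in\cL_N}\frac{|q(u)|^2}{((a-t)q,q)}=\frac{1-|u|^{2N}}{1-|u|^2}\,G_{N,u}(t).
\end{equation}
Since $(M-t)^{-1}\le G_{N,u}(t)\le1$, it follows that
\begin{equation}\label{sum}
\sum_{j\ge0}|\varphi_j(u)|^2\le\frac1{1-|u|^2}.
\end{equation}
We use three standard results; see \cite[Sections 1.7, 2.2, 2.4]{Si}. First, the polynomial $\varphi_N^*(u):=u^N\overline{\varphi_N(1/\overline u)}$ has no zeros in the closed unit disc, and $B_N:=\varphi_N/\varphi_N^*$ is a Blaschke product. Second, the Christoffel--Darboux formula states that $(1-|u|^2)K_N(u)=|\varphi_N^*(u)|^2-|\varphi_N(u)|^2$. Together with \eqref{chr}, it gives
\begin{equation}\label{CD}
G_{N,u}(t)=|\varphi_N^*(u)|^2\,\frac{1-|B_N(u)|^2}{1-|u|^{2N}},\qquad
|B_N(u)|^2\le\frac{(M-t)|\varphi_N(u)|^2}{1-|u|^{2N}} .
\end{equation}
Thus $\log G_{N,u}(t)$ is close to the harmonic function $\log|\varphi_N^*(u)|^2$ wherever $\varphi_N(u)$ and $u^N$ are small. Third, by Szeg\H{o}'s theorem, $G_{N,u}(t)\to\exp(-\int\log(a-t)\,d\omega_u)$ as $N\to\infty$ with $u$ fixed. This limit is \eqref{exp} with $\xi(\lambda)=\omega_u(\{a<\lambda\})$. Therefore
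\begin{equation}\label{sz}
\sigma_N(u):=\frac1{\beta-\alpha}\int_\Delta\xi_{N,u}\,d\lambda\longrightarrow\omega_u(E),\qquad N\to\infty .
\end{equation}

The first lemma shows that $\mu_{N,u}$ depends mainly on the values of $a$ near $u$.

\begin{lemma}\label{local}
Let $u=e^{-h+i\theta}$, where $0<h\le1$ and $Nh\ge1$. Suppose that $c\le a(x)\le c'$ for almost all $x$ with $\dist(x,\theta)<\Lambda h$. Then there is a probability measure on $[c,c']$ whose $n$-th moment differs from that of $\mu_{N,u}$ by at most $C_n\Lambda^{-1/4}$ for every $n$. Here $C_n$ depends only on $n$ and $\|a\|_\infty$.
\end{lemma}

\begin{proof}
Let $\widetilde a:=\max\{c,\min\{a,c'\}\}$, and take the spectral measure of $\widetilde T:=T_N(\widetilde a)$ for the same unit vector. Put $\varrho(x):=\dist(x,\theta)^{1/4}$. The operator $P_+$ is bounded in $L_2$ with the Muckenhoupt weight $\varrho^2$ \cite[Chapter VI]{Ga}. The same is true of $P_N=P_+-\zeta^NP_+\zeta^{-N}$, uniformly in $N$. Since $\|\varrho k_u\|\le Ch^{1/4}$, we get $\|\varrho T_N^jP_Nk_u\|\le C^{j+1}h^{1/4}$. Now $a=\widetilde a$ where $\varrho<(\Lambda h)^{1/4}$, so
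$$
\|(a-\widetilde a)T_N^jP_Nk_u\|\le 2\|a\|_\infty C^{j+1}\Lambda^{-1/4}.
$$
It remains to use $T_N^n-\widetilde T^n=\sum_{j<n}\widetilde T^{\,n-1-j}P_N(a-\widetilde a)T_N^j$ and $\|P_Nk_u\|^2\ge1/2$.
\end{proof}

The next lemma is the source of the sharp constant. Its right-hand side corresponds to a pure jump from $m_\theta$ to $M_\theta$.

\begin{lemma}\label{limit}
Let $\Gamma$ be finite and $\theta\in\Gamma$. Let $N$ and $h$ run through sequences with $h\to0$ and $Nh\to\infty$. Put $u(\tau):=e^{i\theta+ih\tau}$ for $\im\tau>0$, and suppose that
\begin{equation}\label{nonres}
\int_1^2|\varphi_N(u(iy);t_p)|^2dy\to0,\qquad\forall p\in\mathbb{N}.
\end{equation}
Let $\vartheta=\pi^{-1}\arg\tau$ if $E$ adjoins $\theta$ from the left, and $\vartheta=1-\pi^{-1}\arg\tau$ otherwise. Then, for each $\tau$,
$$
\liminf\mu_{N,u(\tau)}(\Delta)\ge\Psi_\theta(\tau):=\frac{\sin\pi\vartheta}{\pi}\int_\Delta(M_\theta-\lambda)^{\vartheta-1}(\lambda-m_\theta)^{-\vartheta}d\lambda .
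$$
\end{lemma}

\begin{proof}
We treat the case when $E$ is on the left; the other is symmetric. Pass to a subsequence along which the lower limit at the given point is a limit. The analytic functions $B_N(u(\tau))$ are bounded by $1$. By \eqref{CD} and \eqref{nonres}, all their limit functions vanish on $[i,2i]$. So they tend to zero locally uniformly in the upper half-plane, for each $p$. By \eqref{CD}, the bounded functions $\log G_{N,u(\tau)}(t_p)$ then differ from harmonic ones by $o(1)$, locally uniformly. Along a further subsequence they converge to harmonic functions for all $p$. Hence $\mu_{N,u(\tau)}$ converges weakly to a probability measure $\mu_\tau$ for every $\tau$. Write $\xi_\tau:=\xi_{\mu_\tau}$. By \eqref{exp} and density,
$$
\tau\mapsto\int g\xi_\tau\,d\lambda\quad\text{is harmonic for every }g\in L_1[m,M].
$$

Lemma \ref{local}, applied on small fixed arcs around $\theta$, shows that $\supp\mu_\tau\subset[m_\theta,M_\theta]$. Next let $\tau=r+iy$ with $r>0$. For small $h$ we have $a\ge\beta$ on $(\theta,\theta+2rh)$. By Lemma \ref{local}, the moments of $\mu_\tau$ are within $C_n(y/r)^{1/4}$ of those of a probability measure on $[\beta,M]$. So, as $\tau$ approaches a point of the positive half-line, all weak limits of $\mu_\tau$ are supported in $[\beta,M]$.

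Let $g\ge0$ be supported in $[m,\beta]$. The harmonic function $\int g\xi_\tau$ lies between $0$ and $\int g$, and we have just shown that it has zero boundary values on the positive half-line. By the Poisson formula it is at most $\vartheta\int g$. Thus $\xi_\tau\le\vartheta$ a.e.\ on $[m,\beta]$. The same argument for $1-\xi_\tau$ and the negative half-line gives $\xi_\tau\ge\vartheta$ a.e.\ on $[\alpha,M]$. In particular, $\xi_\tau=\vartheta$ on $\Delta$.

Since $\xi_\tau=0$ to the left of $m_\theta$ and $\xi_\tau=1$ to the right of $M_\theta$, formula \eqref{exp} becomes
$$
G_{\mu_\tau}(z)=(M_\theta-z)^{\vartheta-1}(m_\theta-z)^{-\vartheta}
\exp\int_{[m_\theta,M_\theta]\setminus\Delta}\frac{\xi_\tau(\lambda)-\vartheta}{\lambda-z}\,d\lambda .
$$
The integral is analytic across $\Delta$, and its integrand is non-negative for $z\in\Delta$. The Stieltjes inversion formula now gives $\mu_\tau(\Delta)\ge\Psi_\theta(\tau)$. As $\Delta$ is open, the lemma follows.
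\end{proof}

\begin{proof}[Proof of Theorem \ref{count} for finite $\Gamma$]
By shrinking $\Delta$ and using monotone convergence, we may assume that $[\alpha,\beta]\cap\spec(A)=\varnothing$. Fix $\varepsilon\in(0,1/2)$ and $D,\Lambda>1$. By \eqref{sum}, the numbers
$$
\Phi_N:=\sum_p2^{-p}\sum_{\theta\in\Gamma}\int_{X^{\varepsilon-1}}^1|\varphi_N(e^{-y+i\theta};t_p)|^2\,\frac{dy}y
$$
have sum $O(X^{1-\varepsilon})$. Choose $N\in S$ by \eqref{pigeon}, so that $\Phi_N=O(X^{-\varepsilon})$. Consider the scales $h_l:=(\Lambda D)^{-l}$ which lie in $[X^{\varepsilon-1},X^{-\varepsilon}]$. Their number is
$$
n_X=\frac{(1-2\varepsilon)\log X}{\log(\Lambda D)}+O(1).
$$
Put $u_{\theta,l}(r):=\exp(-h_l+i\theta+ih_lr)$. Lemma \ref{limit} applies with $h=h_l$ for any choice of $l=l(X)$. So Fatou's lemma gives, uniformly in $l$,
\begin{equation}\label{fatou}
\int_{-D}^D\|\Pi k_{u_{\theta,l}(r)}\|^2dr\ge\int_{-D}^D\Psi_\theta(r+i)\,dr-o(1),\qquad X\to\infty .
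\end{equation}
For $\tau=r+i$ we have $\sin\pi\vartheta=(1+r^2)^{-1/2}$. Moreover, $\vartheta$ tends to $0$ at one end of this line and to $1$ at the other. Therefore
\begin{equation}\label{QD}
Q(D):=\frac1{2\pi}\sum_{\theta\in\Gamma}\int_{-D}^D\Psi_\theta(r+i)\,dr\sim\kappa\log D,\qquad D\to\infty .
\end{equation}

We add up the estimates \eqref{fatou} by an almost orthogonality argument of Cotlar--Stein type. Define $V_{\theta,l}:L_2(-D,D)\to L_2(\mathbb{T})$ by
$$
V_{\theta,l}f:=\frac1{\sqrt{4\pi}}\int_{-D}^Df(r)k_{u_{\theta,l}(r)}\,dr .
$$
For $\psi$ in the Hardy space and $X$ large,
$$
\|V_{\theta,l}^*\psi\|^2=\frac{1-e^{-2h_l}}{4\pi h_l}\int_{|x-\theta|<Dh_l}|\psi(e^{-h_l+ix})|^2dx\le\|\psi(e^{-h_l}\,\cdot)\|^2 .
$$
In particular, $\|V_{\theta,l}\|\le1$. If $\psi=k_u$ with $|u|=e^{-h_{l'}}$ and $l'>l$, the right-hand side is at most $2h_{l'}/h_l$. Hence
$$
\|V_{\theta,l}^*V_{\theta,l'}\|_{\HS}^2\le Dh_{l'}/h_l\le\Lambda^{l-l'} .
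$$
Kernels attached to different points of $\Gamma$ have scalar products $O(X^{-\varepsilon})$. So $\|V_{\theta,l}^*V_{\theta',l'}\|=O(X^{-\varepsilon})$ for $\theta\ne\theta'$.

The antiunitary involution $J\psi:=\zeta^{N-1}\overline\psi$ commutes with $A$ and $P_N$, and thus with $\Pi$. Define $\widetilde V_{\theta,l}$ as above, with $Jk_u$ in place of $k_u$. These operators satisfy the same estimates. Since $N\ge X/2$, any two of our points satisfy
$$
|(k_u,Jk_{u'})|\le N\exp\big(-(N-1)X^{\varepsilon-1}\big)=O(1/X).
$$
Let $W$ be the row operator formed by all $V_{\theta,l}$ and $\widetilde V_{\theta,l}$. It has $O(\log X)$ blocks. The Schur test for $W^*W$ gives
$$
\|W\|^2\le1+\frac2{\sqrt\Lambda-1}+o(1).
$$
On the other hand, by \eqref{fatou},
$$
\|W\|^2\nu_N(\Delta)\ge\|\Pi W\|_{\HS}^2=2\sum_{\theta,l}\|\Pi V_{\theta,l}\|_{\HS}^2\ge n_X\big(Q(D)-o(1)\big).
$$
Divide by $\log X$ and let $X\to\infty$. Then let $D\to\infty$, using \eqref{QD}. Finally let $\Lambda\to\infty$ and $\varepsilon\to0$.
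\end{proof}

If $\Gamma$ is infinite, there may be no arc on which $a$ stays on one side of the gap, and a different argument is needed. It uses a second vector attached to $u$. Put
$$
k_u^-:=\overline{\zeta k_u}=\frac{\sqrt{1-|u|^2}}{\zeta-u},\qquad c_u:=\int a\,d\omega_u .
$$
Let $\mu_{N,u}^-$ be the spectral measure of $T_N$ for the vector $P_N(ak_u^-)$. Its mass is at most $\|a\|_\infty^2$. Set
$$
H_{N,u}(z):=c_u-z-G_{\mu_{N,u}^-}(z).
$$

\begin{lemma}\label{dual}
For $t=t_p$ and every $L\in\mathbb{N}$,
$$
\frac{(1-|u|^L)^2}{K_{N+L}(u)}\le(1-|u|^2)H_{N,u}(t)\le\frac1{K_N(u)} .
$$
\end{lemma}

\begin{proof}
Since $P_Nk_u^-=0$, the number $H_{N,u}(t)$ is the squared distance from $k_u^-$ to $\cL_N$ in $L_2$ with weight $a-t$. Therefore
$$
H_{N,u}(t)=(1-|u|^2)\min\Big\{\int\frac{|f|^2(a-t)}{|1-\overline u\zeta|^2}\frac{dx}{2\pi}:\ f\in\cL_{N+1},\ f(u)=1\Big\}.
$$
For the upper bound take $f=q(1-\overline u\zeta)/(1-|u|^2)$, where $q$ is extremal in \eqref{chr} and $q(u)=1$. For the lower bound let $f$ be the minimiser, and use
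$$
q=f\,\frac{1-|u|^2}{1-|u|^{2L}}\,\frac{1-(\overline u\zeta)^L}{1-\overline u\zeta}\in\cL_{N+L},\qquad q(u)=1,
$$
as a trial function for $K_{N+L}(u)$, noting that $|1-(\overline u\zeta)^L|\le1+|u|^L$.
\end{proof}

\begin{lemma}\label{bessel}
Let $I_1,\dots,I_n$ be disjoint closed subsets of the unit circle. There is an $l_0$ such that, for any finite family of points $u_{j,l}\in(1-2^{-l})I_j$ with $l\ge l_0$ and any Hilbert--Schmidt operator $Z$,
$$
\sum_{j,l}\|Zk_{u_{j,l}}\|^2\le12\|Z\|_{\HS}^2 .
$$
The same holds with $k_u^-$ in place of $k_u$.
\end{lemma}

\begin{proof}
We have $|(k_u,k_v)|=|(k_u^-,k_v^-)|=\sqrt{(1-|u|^2)(1-|v|^2)}/|1-\overline uv|$. So the entries of the Gram matrix are bounded by $2\cdot2^{-|l-l'|/2}$ for $j=j'$, and by $C2^{-(l+l')/2}$ for $j\ne j'$. For large $l_0$ its absolute row sums, and hence its norm, are less than $12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count} for infinite $\Gamma$]
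Put $R:=\lfloor X^{1/10}\rfloor$, $L:=R^2$ and $\mathbb{D}_R:=\{|u|\le1-1/R\}$. The mean value inequality on discs of radius $1/(2R)$ and \eqref{sum} give $\sum_j\max_{\mathbb{D}_R}|\varphi_j|^2\le8R^3$. So the numbers
$$
\Phi_N:=\sum_p2^{-p}\sum_{j=N}^{N+L-1}\max_{u\in\mathbb{D}_R}|\varphi_j(u;t_p)|^2
$$
have sum at most $8X^{1/2}$. Choose $N\in S$ by \eqref{pigeon}. Then $\Phi_N\to0$, and $u^N,u^L\to0$ uniformly on $\mathbb{D}_R$. By \eqref{chr}, \eqref{CD} and Lemma \ref{dual},
\begin{equation}\label{two}
\log G_{N,u}(t_p)-\log|\varphi_N^*(u;t_p)|^2\to0,\qquad G_{N,u}(t_p)H_{N,u}(t_p)\to1
\end{equation}
uniformly on $\mathbb{D}_R$, for each $p$.

We claim that there is a $\delta>0$ such that, for all large $X$,
\begin{equation}\label{mass}
u\in\mathbb{D}_R,\quad\sigma_N(u)=\tfrac12\quad\Longrightarrow\quad\mu_{N,u}(\Delta)+\mu_{N,u}^-(\Delta)\ge\delta .
\end{equation}
Otherwise we can pass to limits $\mu$, $\mu^-$, $c$ of $\mu_{N,u}$, $\mu_{N,u}^-$, $c_u$ such that $\mu(\Delta)=\mu^-(\Delta)=0$ and the mean of $\xi_\mu$ over $\Delta$ is $1/2$. By \eqref{two} and analytic continuation,
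$$
G_\mu(z)\big(c-z-G_{\mu^-}(z)\big)\equiv1 .
$$
Both factors are real and analytic on $\Delta$, so $G_\mu$ has constant sign there. Then $\xi_\mu\equiv0$ or $\xi_\mu\equiv1$ on $\Delta$. This contradiction proves \eqref{mass}.

Next we find many points with $\sigma_N(u)=1/2$. The function $\sigma_N$ is continuous and takes values in $[0,1]$. Approximate the indicator of $\Delta$ in $L_1$ by a finite real combination of the functions $(\lambda-t_p)^{-1}$. Then \eqref{exp} and \eqref{two} show that, for large $X$, $\sigma_N$ differs on $\mathbb{D}_R$ from a harmonic function by at most $0.01$.

Fix any $n\in\mathbb{N}$ and disjoint closed arcs $I_1,\dots,I_n$, each with a crossing point in its interior. By Fatou's theorem on radial limits there are points $u_j^\pm$ with
$$
\omega_{u_j^+}(I_j\cap E)>0.9,\qquad\omega_{u_j^-}(I_j\setminus E)>0.9 .
$$
By \eqref{sz}, $\sigma_N(u_j^+)>0.9$ and $\sigma_N(u_j^-)<0.1$ for large $X$. There is a $\rho_0<1$, independent of $X$, such that for $\rho_0\le\rho<1$ the arc $\rho I_j$ has harmonic measure greater than $0.9$ at $u_j^\pm$ in the disc $|u|<\rho$.

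Let $\rho_0\le\rho\le1-1/R$. If $\sigma_N\le1/2$ on $\rho I_j$, approximate harmonicity gives $\sigma_N(u_j^+)\le0.57$, which is false. Similarly, $\sigma_N\ge1/2$ on $\rho I_j$ would give $\sigma_N(u_j^-)\ge0.43$. So $\sigma_N=1/2$ somewhere on $\rho I_j$.

Choose such a point $u_{j,l}$ for $\rho=1-2^{-l}$ and $l_0\le l\le\log_2R$, where $l_0$ is large and independent of $X$. For large $X$ we have $\mu_{N,u}(\Delta)\le2\|\Pi k_u\|^2$ on $\mathbb{D}_R$, while $\mu_{N,u}^-(\Delta)=\|\Pi Ak_u^-\|^2$. Sum \eqref{mass} over the chosen points, and apply Lemma \ref{bessel} to $Z=\Pi$ and $Z=\Pi A$. This gives
$$
\delta n(\log_2R-l_0)\le12\big(2+\|a\|_\infty^2\big)\nu_N(\Delta).
$$
Since $\delta$ does not depend on $n$, and $n$ is arbitrary, $\nu_N(\Delta)/\log X\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) is Theorem \ref{count} applied to the set being counted. It also shows that $\nu_N(\Delta)\ne O(\log N)$ if $\Gamma$ is infinite.

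Let $\Gamma$ be finite, and let $Z:=T_N(\mathbf{1}_E)$. Then
$$
\tr(Z-Z^2)=\sum_k\min\{|k|,N\}\,|\widehat{\mathbf{1}}_E(k)|^2=O(\log N).
$$
So for each $\eta\in(0,1)$ the matrix $Z$ has $\tr Z+O(\log N)$ eigenvalues above $\eta$. Let $(\alpha_0,\beta_0)\supset[\alpha,\beta]$ be the whole gap. Then
$$
\beta_0I-(\beta_0-m)Z\le T_N\le MI-(M-\alpha_0)Z .
$$
By the min-max principle, $T_N$ has at most $\tr Z+O(\log N)$ eigenvalues below $\beta$, and at least $\tr Z-O(\log N)$ below $\alpha$.
\end{proof}

We turn to Theorem \ref{fill}. Let $s:=1-2\cdot\mathbf{1}_E$, so that $a-\lambda=s|a-\lambda|$ for $\lambda\in[\alpha,\beta]$. For Toeplitz operators the positive factor $|a-\lambda|$ is classically removed by an outer function. We shall use a polynomial substitute for that function. First we need an approximate null vector for the symbol $s$.

\begin{lemma}\label{trial}
If $\Gamma$ is finite, then for each large $R$ there is an $f\in\cL_R$ with $\|f\|=1$ and $\|P_+(sf)\|\le C/\log R$.
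\end{lemma}

\begin{proof}
We may assume that $0\in\Gamma$. Let $\psi:=(1-\zeta)^{-1/2}=\sum_{k\ge0}\psi_k\zeta^k$, so that $\psi_k\asymp(k+1)^{-1/2}$. For $0<x<2\pi$ we have $\psi=ie^{-ix/2}\overline\psi$. Hence
$$
s\psi-is(+0)\overline\psi=i\overline\psi\big(se^{-ix/2}-s(+0)\big).
$$
The last factor is piecewise smooth and vanishes at both ends of $(0,2\pi)$, so this function has bounded variation. Therefore $d_j:=\sum_k\widehat s(j-k)\psi_k=O(1/j)$ for $j\ge1$.

Put $\ell:=\frac13\log R$ and
$$
\chi_k:=\max\Big\{0,\,1-\frac{|\log(k+1)-2\ell|}{\ell}\Big\},\qquad f:=\sum_k\chi_k\psi_k\zeta^k\in\cL_R .
$$
Then $\|f\|^2\asymp\ell$. For $j\ge0$, the $j$-th Fourier coefficient of $sf$ differs from $\chi_jd_j$ by at most
$$
\sum_k|\widehat s(j-k)||\chi_k-\chi_j|\psi_k\le\frac C\ell\sum_{k\ne j}\frac{\big|\log\frac{k+1}{j+1}\big|}{|k-j|\sqrt{k+1}}\le\frac{C'}{\ell\sqrt{j+1}} .
$$
Also $\sum|\chi_jd_j|^2=O(e^{-\ell})$. So the coefficients with $j\le R^2$ contribute $O(1/\ell)$ to $\|P_+(sf)\|^2$. Those with $j>R^2$ are $O(R^{1/2}/j)$ and contribute $O(1/R)$. It remains to normalise $f$.
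\end{proof}

\begin{proof}[Proof of Theorem \ref{fill}]
We may assume that $X$ is large. Put $R:=\lfloor X^{1/10}\rfloor$ and $L:=R^2$. It suffices to treat $R$ equally spaced points $\lambda$ covering $[\alpha,\beta]$. The weights $w=|a-\lambda|$ are bounded above and away from zero, uniformly in $\lambda$. Let $(\cdot,\cdot)_w$ be the weighted scalar product. Define $q_n\in\cL_n$ by $(v,q_n)_w=v(0)$ for all $v\in\cL_n$. The norms $\|q_n\|_w$ are bounded above and away from zero, and the differences $q_{n+1}-q_n$ are mutually orthogonal in this scalar product. So the numbers
$$
\Phi_N:=\sum_\lambda\|q_{N+L}-q_{N-R}\|_w^2,\qquad N>R,
$$
have sum $O(R^3)$. Choose $N\in S$ by \eqref{pigeon}, so that $\Phi_N=O(R^{-7})$. Fix one of the points $\lambda$ and put $q:=q_{N-R}$. Then
\begin{equation}\label{orth}
|(v,q)_w|\le CR^{-7/2}\|v\|\qquad\text{if }v\in\cL_{N+L},\ v(0)=0 .
\end{equation}

Taking $v=\zeta^kq$, we see that the Fourier coefficients of $|q|^2w$ with $1\le|k|\le L+R$ have absolute sum $O(R^{-3/2})$. Hence
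\begin{equation}\label{iso}
\|gq\|_w\asymp\|g\|,\qquad g\in\cL_{L+R}.
\end{equation}
Applying this to translates of $1+\zeta+\dots+\zeta^{L-1}$, we find that $|q|^2w$ has integral $O(1/L)$ over every arc of length $1/L$.

Let $s_L$ be the Fej\'er mean of $s$ of degree $L$. Then $|s_L|\le1$ and $|s-s_L|\le C/(1+L\dist(x,\Gamma))$. So both $\|(s-s_L)q\|_w$ and $\|s-s_L\|$ are $O(L^{-1/2})$. Take $f$ from Lemma \ref{trial}. Since $\|f\|_\infty\le R^{1/2}$,
\begin{equation}\label{fej}
\|(s-s_L)fq\|_w+\|(s-s_L)f\|\le CR^{-1/2}.
\end{equation}
Write $s_Lf=g_++g_-$, where $g_+:=P_+(s_Lf)\in\cL_{L+R}$. By \eqref{fej} and Lemma \ref{trial}, $\|g_+\|\le C/\log R$. The function $g_-$ has frequencies in $[-L,-1]$, so $\|g_-\|_\infty\le R$. For $v\in\cL_N$,
$$
\big((a-\lambda)fq,v\big)=\big((s-s_L)fq,v\big)_w+(g_+q,v)_w+(q,\overline{g_-}\,v)_w .
$$
By \eqref{fej}, \eqref{iso} and \eqref{orth} respectively, each term is $O(\|v\|/\log R)$. Finally, $fq\in\cL_N$, and $\|fq\|\asymp1$ by \eqref{iso}. Thus $\|(T_N-\lambda I)fq\|\le C\|fq\|/\log R$, as required.
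\end{proof}

\section{More on Example II}

The number $0.47$ in Theorem \ref{slow}(b) cannot be replaced by any $g>1/\sqrt2$. More precisely, for each non-constant $a$ with values $\pm1$ and each such $g$ there is a $c>0$ with
$$
\nu_N\big((-g,g)\big)\ge c\log N\qquad\text{for \emph{all} large }N .
$$

Indeed, the harmonic function $c_u=\int a\,d\omega_u$ takes both signs. By the maximum principle it has a zero $u_l$ on each circle $|u|=1-2^{-l}$ with $l\ge l_0$. Let $u=u_l$ and $b:=(\zeta-u)/(1-\overline u\zeta)$. The functions $b^jk_u$, $j\in\mathbb{Z}$, form an orthonormal basis of $L_2(\mathbb{T})$, and those with $j\ge0$ span the Hardy space. The coefficients of the unit vector $ak_u$ in this basis are $\int a\overline b^{\,j}d\omega_u$. They are complex conjugate for $j$ and $-j$, and vanish for $j=0$. So $\|P_+(ak_u)\|^2=1/2$.

For $l_0\le l\le\frac12\log_2N$ it follows that $\int\lambda^2d\mu_{N,u_l}\le1/2+o(1)$. By Chebyshev's inequality,
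$$
\mu_{N,u_l}\big((-g,g)\big)\ge1-\frac1{2g^2}-o(1).
$$
Summing over $l$ by Lemma \ref{bessel}, with $I_1$ the whole circle, proves the claim.

\section{Concluding remarks}

The slow pollution noticed in \cite{LS} is, in order of magnitude, the slowest that the Fourier basis permits. No bounded symbol with a gap pollutes at less than the logarithmic rate on a set of dimensions of positive upper density. For a given range $[m,M]$, a step function with two jumps has the smallest constant. Along a sparse sequence of dimensions, on the other hand, pollution can be arbitrarily slow. By Theorem \ref{slow}, that sequence may be chosen among the powers of two, or within any other infinite set fixed in advance.

Two questions are not settled here. The first is whether Theorem \ref{fill} holds when $\Gamma$ is infinite. The second is the exact half-width of the largest symmetric interval that can be cleared in Theorem \ref{slow}(b). Sections 4 and 6 place it between $0.47$ and $1/\sqrt2$.

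\end{document}
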